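# THE FIENBERG PROBLEM WITHOUT FORGETTING: PRIVATE DATA ANALYSIS BY A FEW ANALYSTS WHO REMEMBER EVERYTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Sample and Aggregate* lets a human analyst examine raw data, provided that she forgets each slice before seeing the next, or that each slice goes to a different person. We show that neither is necessary. For every fixed $r$, any $(1,\delta)$-differentially private aggregator of $k$ answers can be run with $r$ analysts who remember everything but do not confer. The result is $(\varepsilon,\delta)$-differentially private however they answer, and it reproduces *Sample and Aggregate* when their answers follow a common function of the slice. With slices of $m$ records and constant failure probability, $\tilde O\big(\frac{km}{\varepsilon}(\varepsilon/\delta)^{1/r}\big)$ records suffice. For small $\delta$ and $k\gtrsim\log(1/\delta)$, this is optimal up to logarithmic factors in the worst case over aggregators. A second protocol lets a polylogarithmic team of fallible analysts conduct many adaptive studies with no additional data.

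*Key words and phrases:* Differential privacy; Sample and Aggregate; stateful analysts; direct product testing.

## 1. Introduction

Differential privacy [7] is a property of the whole path from data to publication, and it is hard to obtain when that path runs through someone's head. Dwork and Ullman [9] named this difficulty the Fienberg Problem: a trusted statistician wants to look at raw data and then publish safely. Their solution is *Sample and Aggregate* [16]. Fienberg examines $k$ disjoint slices of the data, and a differentially private algorithm combines his $k$ answers.

The privacy proof needs Fienberg to forget. Otherwise one striking record in the first slice can color every answer he gives. Dwork and Ullman regard forgetting as unrealistic and suggest using a different person for each slice. The number of people is then the sample complexity of the aggregator, which is about $\sqrt d$ even for averaging $d$ binary attributes [4]. Their Lazy-Fienberg Protocol lightens the work, but still has an independent verifier for each slice.

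We show that the number of people need not depend on the aggregator at all, and we determine what a small team costs in data. Take slices of $m$ records, a constant failure probability, and any $(1,\delta)$-differentially private aggregator. Privacy will hold for every team that does not confer. Utility will hold when the analysts' answers follow a common function of the slice.

- Two analysts suffice with $O(km/\sqrt{\varepsilon\delta})$ records (Theorem 3.1).
- A team of $r$ analysts suffices with
$$2^{O(r)}\log^2(2k/\delta)\cdot\frac{km}{\varepsilon}\Big(\frac{\varepsilon}{\delta}\Big)^{1/r}$$
records (Theorem 4.4, our main result). The protocol only samples slices, compares answers for equality, and calls the aggregator once.
- For small $\delta$ and $k\gtrsim r+\log(1/\delta)$, some aggregator requires $\Omega\big(\frac{km}{r\varepsilon}(\varepsilon/\delta)^{1/r}\big)$ records, even from adaptive protocols (Theorem 5.1).

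For example, with constant $\varepsilon$, a dataset of size $n$, and $\delta=n^{-2}$, a fixed team of $r\ge3$ needs $n=\tilde O((km)^{r/(r-2)})$. Section 6 uses a polylogarithmic team to handle many adaptive studies, and tolerates analysts who depart from the common answer with probability $1/4$.

Recent work on privately evaluating black boxes [1, 14, 19] treats the box as a fixed function, and so assumes forgetting. Systems that run untrusted code prevent it from keeping state [12], which cannot be done with a person. The closest result that tolerates memory is the conversion from item-level to user-level privacy of Bun et al. [3], building on Ghazi, Kumar, and Manurangsi [11]. If each analyst is treated as a user, it gives a team of $O(\log(1/\delta)/\varepsilon)$ for statistical tasks with finitely many outcomes. It needs only independent, identically distributed answers. However, each analyst reads about $k^2$ slices, and the conversion is computationally inefficient in general. For fixed $r$, our whole team reads $\tilde O(k)$ slices.

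Cross-examining isolated parties to make them behave like a fixed function is an idea from multi-prover proofs [10]. Our decoding argument adapts ideas from direct product testing, due to Dinur and Goldenberg [5] and Impagliazzo, Kabanets, and Wigderson [13]. The new difficulty is that the verdict of the test is itself sensitive: an analyst may cooperate only if she has seen a particular person.

**A Precise Formulation of the Problem.** A dataset $x\in\mathcal U^n$ is divided by position into $N=n/m\ge k$ slices $x_1,\dots,x_N$. In a *session*, the protocol shows one analyst $m$ records from the dataset, and she returns an answer in a finite set $\mathcal Z$ before seeing anything further. Her answer may depend arbitrarily on everything she has been shown.

The $r$ analysts may agree on a strategy and share coins before seeing any data. Afterwards they do not communicate, and they do not see the protocol's coins. They are trusted to disclose nothing themselves, so only the protocol's output is published. In privacy proofs we fix their coins, which makes them deterministic.

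## 2. Technical Background on Differential Privacy

Two datasets are *adjacent* if they differ in one position. Throughout, $0<\delta<\varepsilon\le1$ and $0<\beta\le1/4$.

**Definition 2.1** (Differential Privacy [7])**.** A protocol $\Pi$ is $(\varepsilon,\delta)$-*differentially private* if, for every team, all adjacent $x,x'$, and every event $S$,
$$\Pr[\Pi(x)\in S]\le e^\varepsilon\Pr[\Pi(x')\in S]+\delta .$$

**Theorem 2.2** (Group Privacy; see [8])**.** *If $\Pi$ is $(\varepsilon,\delta)$-differentially private and $x,x'$ differ in at most $g$ positions, then $\Pr[\Pi(x)\in S]\le e^{g\varepsilon}(\Pr[\Pi(x')\in S]+\delta/\varepsilon)$.*

**Theorem 2.3** (Sparse Vector; see [8])**.** *Let $H_1,H_2,\dots$ each change by at most $1$ between adjacent datasets. Draw $\hat\tau=\tau+\mathrm{Lap}(2/\varepsilon)$ once. The first index $j$ with $H_j+\mathrm{Lap}(4/\varepsilon)\ge\hat\tau$ is $(\varepsilon,0)$-differentially private.*

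2.1. **Sample and Aggregate.** Until Section 6, an *aggregator* is a $(1,\delta)$-differentially private algorithm $M:\mathcal Z^k\to\mathcal T$. A protocol may also refuse by outputting $\perp\notin\mathcal T$.

**Definition 2.4.** A protocol *$\beta$-simulates* $M$ if the following holds for every dataset $x$ and every $\mathcal F:\mathcal U^m\to\mathcal Z$. When all analysts answer according to $\mathcal F$, the output is within total variation distance $\beta$ of $M(\mathcal F(x_{s_1}),\dots,\mathcal F(x_{s_k}))$, where $s_1,\dots,s_k$ are uniformly random distinct indices.

We also need a version $M^+$ that accepts any multiset of (slice index, answer) pairs. It keeps one random answer for each index present, and pads with a default answer if there are fewer than $k$. It then applies $M$ to $k$ of these answers, chosen and ordered at random. When one pair is added, the two inputs to $M$ can be coupled to differ in at most one entry. Hence $M^+$ is $(1,\delta)$-differentially private under addition or removal of a pair.

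## 3. Two Fienbergs

Memory only runs forward in time. Suppose two analysts read the same slices in opposite orders. Then, whichever slice holds the outlier, every other slice is answered by someone who has not yet seen that outlier.

Let $\gamma=\min\{\beta/2,\sqrt{\delta/\varepsilon}\}$, and suppose $q=k/N\le\varepsilon\gamma/4$.

(1) Draw $k$ distinct slices in random order. One analyst reads them forwards and the other backwards. Let $a_j$ and $b_j$ be their answers on the $j$th slice drawn.

(2) Take one of three branches.
- With probability $\gamma$, output $\perp$.
- With probability $\gamma$, choose a uniform *cut* $j\in\{1,\dots,k\}$ and output $M(a_1,\dots,a_j,b_{j+1},\dots,b_k)$.
- Otherwise, output $M(a)$ if $a=b$, and $\perp$ if not.

The unprovoked refusal is borrowed from [9], and hides an outlier who causes disagreement. The cut hides an outlier who causes agreement.

**Privacy.** Let $x,x'$ differ in slice $i$, and let $S\subseteq\mathcal T$. Let $p$ be the probability of $S$ given that $i$ is not drawn, which is the same for both datasets.

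Suppose $i$ is drawn, at position $j$. Replace it with a uniformly random undrawn slice. This gives a uniformly random run avoiding $i$, independent of the uniform position $j$. The answers $a_1,\dots,a_{j-1}$ and $b_{j+1},\dots,b_k$ do not change. So if $a=b$ in the original run, then $a$ differs in at most one entry from the new run's list cut at $j$.

Therefore, given that $i$ is drawn, the third branch contributes at most $ep/\gamma+\delta$ to the probability of $S$, and the second at most $\gamma$. Thus
$$\Pr_x[S]\le(1-q)p+q\,(ep/\gamma+\delta+\gamma)\le(1+\varepsilon)(1-q)p+\delta\le e^\varepsilon\Pr_{x'}[S]+\delta .$$
Also $\Pr_x[\perp]\le\Pr_{x'}[\perp]+q\le e^\varepsilon\Pr_{x'}[\perp]$, since $\Pr_{x'}[\perp]\ge\gamma$. Adding the two bounds handles events that contain $\perp$.

**Utility and Sample Complexity.** If both analysts follow $\mathcal F$, the third branch has exactly the desired distribution. It is taken with probability at least $1-\beta$. We have proved the following.

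**Theorem 3.1.** *If $n\ge\frac{4km}{\varepsilon}\max\{2/\beta,\sqrt{\varepsilon/\delta}\}$, every aggregator is $\beta$-simulated by an $(\varepsilon,\delta)$-differentially private protocol with two analysts and $2k$ sessions.*

## 4. Cross-Examined Fienberg

With $r$ analysts we build a ladder of tests, one for each subteam. Dismissing one analyst will make a subteam $\gamma$ times as likely to be chosen. Anything a subteam can output with an outlier's help, the next smaller subteam will output with comparable probability without that help.

The obstacle is that a cross-checked outlier is seen by two analysts, while we can afford to dismiss only one. We therefore give each analyst an early shift and a late shift, and never share a draw between two early shifts. The smaller subteam will do all of its work in the time of one early shift.

4.1. **Two Facts About Poisson Samples.** A *Poisson sample* with rates $(v_s)$ contains an independent $\mathrm{Poisson}(v_s)$ number of *draws* of each element $s$ of a finite set. Such a sample $P$ satisfies the Mecke identity
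$$\mathbb E\sum_{s\in P}\varphi(s,P)=\sum_s v_s\,\mathbb E\,\varphi(s,P+s).$$
The first fact is a standard entropy argument, of the kind used in [18].

**Lemma 4.1.** *Let $X=P+P'$ be a sum of independent Poisson samples, where each rate of $P$ is at most $\theta\le1$ times that of $X$. If $\varphi(X)\in[0,1]$ and $\mathbb E\varphi\ge\eta$, then*
$$\Pr\big[\mathbb E(\varphi\mid P)<\tfrac12\mathbb E\varphi\big]\le14\,\theta\ln(1/\eta).$$

*Proof.* Write $X$ as the sum of $\lfloor1/\theta\rfloor\ge1/(2\theta)$ independent copies of $P$ and an independent remainder. Reweighting their joint law by $\varphi/\mathbb E\varphi$ gives relative entropy at most $\ln(1/\eta)$. Relative entropy from a product law is superadditive. By symmetry, $g=\mathbb E(\varphi\mid P)/\mathbb E\varphi$ therefore satisfies
$$\mathbb E[g\ln g-g+1]\le2\theta\ln(1/\eta).$$
The integrand is nonnegative, and exceeds $1/7$ when $g<1/2$. ∎

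The second fact will show that analysts cannot steer a private aggregator by cooperating only on samples they like. Its proof follows the usual induction for hypercontractive inequalities [17].

**Lemma 4.2.** *Let $\eta\le1/2$. Let $f$ map multisets to $[\eta,2]$ and change by a factor of at most $e$ when one element is added or removed. Let $f_\rho(X)$ be the expectation of $f$ when each element of $X$ is kept independently with probability $\rho\le1/(80\ln^2(2/\eta))$. For a Poisson sample $X$, with probability at least $1-\eta$,*
$$e^{-1}\,\mathbb Ef_\rho\le f_\rho(X)\le e\,\mathbb Ef_\rho .$$

*Proof.* Poisson samples are limits in total variation of samples that include each of finitely many items independently. It suffices to treat the latter.

Put $s=2\ln(2/\eta)$ and $u=10s\rho$, so that $s\ge 2$, $s\rho\le1/40$ and $u\le1/4$. Write $\|g\|_p=(\mathbb Eg^p)^{1/p}$, taking norms of $f_\rho$ over $X$ and norms of $f$ over the kept elements. Using only positivity and the factor-$e$ condition, we show that
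$$\|f_\rho\|_s\le\|f\|_{1+u},\qquad \|f_\rho\|_{-s}\ge\|f\|_{1-u}.\tag{4.1}$$

Consider first one item, included in $X$ with probability $\theta$. Normalize so that $\mathbb Ef=1$. The values of $f$ then lie in $[1/e,e]$ and differ by some $\Delta<2$. We have
$$v:=\operatorname{Var}f=\theta\rho(1-\theta\rho)\Delta^2<1,\qquad \operatorname{Var}f_\rho=\theta(1-\theta)\rho^2\Delta^2\le\rho v,\qquad |f_\rho-1|\le2\rho .$$
Taylor's theorem at $1$ gives
$$\mathbb Ef_\rho^{\pm s}\le1+s^2\rho v,\qquad \mathbb Ef^{1+u}\ge1+\tfrac{u(1+u)v}{6},\qquad \mathbb Ef^{1-u}\le1-\tfrac{u(1-u)v}{7}.$$
Hence $\|f_\rho\|_s\le e^{uv/10}\le\|f\|_{1+u}$ and $\|f_\rho\|_{-s}\ge e^{-uv/10}\ge\|f\|_{1-u}$.

For several items, let $y$ indicate whether the first is included and kept, and let $X'$ be the rest of $X$. Let $g(y,X')$ be the average of $f$ over the thinning of $X'$. The one-item case, Minkowski's inequality, and induction give
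$$\|f_\rho\|_s\le\big\|\|g\|_{1+u,\,y}\big\|_{s,\,X'}\le\big\|\|g\|_{s,\,X'}\big\|_{1+u,\,y}\le\|f\|_{1+u}.$$
With exponents $-s$ and $1-u$ all three inequalities reverse, the middle one by the reverse Minkowski inequality. This proves (4.1).

Finally, $\eta\le f\le2$ implies
$$\|f\|_{1+u}\le(2/\eta)^u\,\mathbb Ef\le e^{1/2}\,\mathbb Ef,\qquad \|f\|_{1-u}\ge(\eta/2)^{2u}\,\mathbb Ef\ge e^{-1/2}\,\mathbb Ef .$$
Markov's inequality for $f_\rho^{\pm s}$ bounds each tail by $e^{-s/2}=\eta/2$. ∎

4.2. **The Protocol.** We have not optimized constants. Set
$$K=4k+16\ln\tfrac2\beta,\qquad\gamma=\min\{\beta/2,(\delta/\varepsilon)^{1/r}\},\qquad\eta=e^{-L},\qquad\sigma=\frac1{112r^2L},$$
$$D_\ell=8L\cdot20000^{\,r-\ell},\qquad q=\frac{2KD_1}{\sigma N},\qquad B=2^rqN,$$
where $L$ is the least positive integer for which $(B+1)\eta\le\delta$. Then $L=O(r+\log(K/\delta))$ and $B=2^{O(r)}KL^2$. Since $B\ge60r^2$, we also have $60r^2\eta\le\delta$. We assume
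$$N\ge2^{r+13}r^2B/(\varepsilon\gamma).\tag{4.2}$$

A *sample of rate $v$* is a Poisson sample of slices with every rate equal to $v$. All samples below are independent.

(1) With probability $\gamma$, output $\perp$ and stop.

(2) Choose a nonempty subteam $W$ with probability proportional to $\gamma^{r-|W|}$. Let $\ell=|W|$ and $T=2^{\ell-1}$. Each member has an *early shift* $[0,T)$ and a *late shift* $[T,2T)$. Two shifts are *linked* if they belong to different analysts and are not both early.

(3) For each link, take a sample of rate $\sigma qT$ and put it in both shifts. Give each shift a further *unshared* sample that brings its total rate to $qT$. In each shift, give every draw an independent uniform time. Each analyst reads her draws in order of time. She is not told $W$, $T$, or which draws are shared.

(4) If the two readers of some link disagree on more than $D_\ell$ of its draws, output $\perp$ and stop.

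(5) Take the unshared sample in the late shift of the first member of $W$. Keep each draw independently with the probability $\rho$ that reduces its rate to $K/N$. Apply $M^+$ to the kept draws and their answers, and output the result.

Unshared samples have rate at least $q/2$, so $\rho\le\sigma/D_1$, which is small enough for Lemma 4.2. Two features of the schedule matter most. The early shifts are mutually independent. Also, an analyst's *entire* schedule in a subteam of size $\ell-1$ has the law of her *early shift* in a subteam of size $\ell$.

4.3. **Dismissing an Analyst.** For the analysis, we let the analysts see the times of their draws, and we multiply all rates of slice $s$ by a weight $\mu_s\in[0,1]$. Fix $S\subseteq\mathcal T$. Let $p_W$ be the probability that steps (3)–(5), run with $W$, produce an output in $S$.

**Lemma 4.3.** *For every team, all weights, every $W$ with $|W|\ge2$, and every $c\in W$,*
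$$p_W\le\Lambda\,(p_{W\setminus\{c\}}+\delta),\qquad\text{where }\Lambda=2^{r+9}.$$

*Proof.* Let $\mathcal E$ be the event that the run with $W$ outputs an element of $S$, and write $p=p_W$. We may assume $p>\delta$. Put $D=D_\ell$ and $\Delta=2500D/\sigma$, so that $\rho\Delta\le1/8$.

We will extract a function $G$ from slice indices to answers, using only $c$'s early shift, and show that the others nearly follow it. An answer that differs from $G$ is called an *error*. We need two preliminary facts.

First, because $D\ge8L$, Chernoff bounds show that a binomial variable $Y$ with mean $v$ satisfies
$$(v-D)/2\le Y\le2v+D\quad\text{except with probability }2\eta.\tag{4.3}$$

Second, let $f(\cdot)=\Pr[M^+(\cdot)\in S]+\delta$. By privacy of $M^+$, adding or removing a pair changes $f$ by a factor of at most $e$. For fixed $G$, let $f_G$ be the mean of $f$ on a weighted sample of rate $K/N$ answered by $G$. This number does not depend on $W$. Correcting one error in the sample of step (5) changes the average of $f$ over the thinning by a factor of at most
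$$\frac{1-\rho+e\rho}{1-\rho+\rho/e}\le1+3\rho .$$
Combine this with Lemma 4.2. Outside an event of probability $\eta$, if that sample has at most $\Delta$ errors then
$$e^{-2}f_G\le\Pr[\text{step (5) would give an output in }S\mid\text{step (3)}]+\delta\le e^2f_G.\tag{4.4}$$

*Step 1: finding $G$.* Let $\xi$ describe $c$'s early shift: its draws, their times, and the sample each came from. In any other shift $u$, call a draw *free* if it is not shared with $c$'s early shift. A free draw belongs to any given remaining link of $u$ with probability $\sigma_u\in\{\sigma,\sigma/(1-\sigma)\}$. Let $\mathrm{err}(u)$ be $\sigma_u$ times the number of errors on the free draws of $u$.

Fix $d\in W\setminus\{c\}$, with late shift $w$. Let $Q$ be the sample that $w$ shares with $c$'s early shift, and let $V$ be the multiset of its free draws. Given $\xi$, add one draw of slice $s$ to $V$, and generate the rest of the run from its conditional law given $\xi$ and the enlarged $V$. Let $h(s,z)$ be the probability that $\mathcal E$ occurs and $d$ answers $z$ on the added draw. Define
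$$G(s)=\arg\max_z h(s,z),\qquad h^-(s)=\sum_zh(s,z)-\max_zh(s,z).$$
These depend only on $\xi$. With $v_s=\sigma qT\mu_s$, the Mecke identity gives
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{err}(w)]=\mathbb E\sum_sv_sh^-(s).\tag{4.5}$$

Split $V$ into independent Poisson samples $P+P'$, where $P$ has rates $v_s$, the same as $Q$. Define $h^-(s\mid P)$ as above, conditioning also on $P$.

Suppose $h^-(s)\ge2\eta$. Greedily divide $\mathcal Z$ into two classes whose masses under $h(s,\cdot)$ differ by at most $\max_zh(s,z)$. Each class has mass at least $h^-(s)/2$. By Lemma 4.1 with $\theta=2\sigma$, each retains half its mass given $P$, except with probability $1/4$. The smaller conditional mass is a lower bound for $h^-(s\mid P)$. So, whether or not $h^-(s)\ge 2\eta$,
$$h^-(s)\le8\,\mathbb E_P\,h^-(s\mid P)+2\eta.\tag{4.6}$$

Now complete the run twice, independently given $(\xi,P)$. Let $\mathrm{Bad}$ be the event that $\mathcal E$ occurs both times and that $d$'s two sets of answers differ on more than $8D$ draws of $P$.

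If $\mathcal E$ occurs both times, those answers differ on at most $2D$ draws of $Q$, since each set is within $D$ of $c$'s answers. But $d$'s view is generated from $P+Q$ without reference to the split. In particular, her early shift is independent of $\xi$ and $V$. Given $P+Q$ and both sets of her answers, each disagreement therefore lies in $Q$ independently with probability $1/2$. Hoeffding's inequality gives $\Pr[\mathrm{Bad}]\le e^{-D}\le\eta^2$.

Let $H=\Pr[\mathcal E\mid\xi,P]$. For a draw $j$ of $P$, let $H_{j,z}$ be the conditional probability that $\mathcal E$ occurs and $d$ answers $z$ on $j$. The conditional probability that both runs satisfy $\mathcal E$ and differ on $j$ is
$$H^2-\sum_zH_{j,z}^2\ge H\big(H-\max_zH_{j,z}\big).$$
Sum over $j$ and use $\Pr[\mathrm{Bad}\mid\xi,P]\le H^2$ to get
$$\sum_{j\in P}\big(H-\max_zH_{j,z}\big)\le8DH+|P|\sqrt{\Pr[\mathrm{Bad}\mid\xi,P]}.$$
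By the Mecke identity, the left side has expectation $\mathbb E\sum_sv_sh^-(s\mid P)$. By Cauchy–Schwarz, the right side has expectation at most $8Dp+(B+1)\eta$. Now (4.5) and (4.6) give
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{err}(w)]\le64Dp+10(B+1)\eta\le70Dp .$$
By Markov's inequality, with probability at least $p/2$ the event $\mathcal E$ occurs and $\mathrm{err}(w)\le140D$.

*Step 2: the other shifts follow $G$.* Consider a shift $u$ other than $c$'s early shift. Condition on $\xi$, on the view of $u$'s owner, and on which draws of $u$ are free. Her errors are then fixed, and the free draws are assigned to links independently. So on each link of $u$ that avoids $c$'s early shift, her number of errors is binomial with mean $\mathrm{err}(u)$.

There are at most $4r^2$ such counts. Except with probability $8r^2\eta$, all satisfy (4.3). If step (4) also passes, then across any such link $\{u,u'\}$,
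$$\mathrm{err}(u')\le2\big(2\,\mathrm{err}(u)+D+D\big)+D=4\,\mathrm{err}(u)+5D .$$
Every remaining shift is linked to $w$ except $d$'s early shift, which is reached through $c$'s late shift. Starting from $\mathrm{err}(w)\le140D$, two steps give $\mathrm{err}(u)\le2265D$. Thus every shift other than $c$'s early shift has at most $\Delta$ errors on its free draws.

*Step 3: using independence.* Let $\pi_a(G)$ be the probability that analyst $a$ makes at most $\Delta$ errors against a fixed $G$ during $[0,T)$. The early shifts of the analysts $a\ne c$ contain only free draws, and they are independent of one another and of $\xi$. The sample of step (5) is also independent of $\xi$, so (4.4) applies given $\xi$. Hence
$$\frac p4\le\frac p2-9r^2\eta\le e^2\,\mathbb E_\xi\Big[f_G\prod_{a\in W\setminus\{c\}}\pi_a(G)\Big].$$
Fix a function $G$ with $f_G\prod_a\pi_a(G)\ge p/30$. Since $f_G\le2$, each $\pi_a(G)$ is at least $\delta/60\ge\eta$.

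*Step 4: the smaller subteam.* Run the protocol with $W\setminus\{c\}$. Analyst $a$ now makes at most $\Delta$ errors on her entire schedule with probability $\pi_a(G)$. These events are independent given all the shared samples.

The shared samples supply at most a $2r\sigma$ fraction of the rate in each shift. Apply Lemma 4.1 to each analyst's sample of (shift, slice) pairs. Except with probability $28r^2\sigma L=1/4$, every conditional probability is at least $\pi_a(G)/2$. So all the events occur together with probability at least $2^{-r}\prod_a\pi_a(G)$.

Discard events of total probability at most $9r^2\eta$, so that (4.4) holds and (4.3) holds for every reader of every link. Each reader then makes at most $2\sigma\Delta+D=5001D$ errors on a link. Each link has at most $10002D\le D_{\ell-1}$ disagreements, and step (4) passes. Therefore
$$p_{W\setminus\{c\}}+\delta\ge e^{-2}f_G\Big(2^{-r}\prod_a\pi_a(G)-9r^2\eta\Big)\ge\frac{2^{-r}p}{222}-\delta ,$$
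which proves the lemma. ∎

**Privacy.** Let $x,x'$ differ in slice $i$. Give that slice weight $\lambda\in[0,1]$ and all others weight $1$. Let $\omega_W$ be the probability of choosing $W$, and put $p(\lambda)=\sum_W\omega_Wp_W$, computed on $x$.

Given $W$, the number of draws of slice $i$ is Poisson with mean $\lambda q_W$. By (4.2),
$$q_W\le\bar q:=r2^rq\le\frac{\varepsilon\gamma}{16\Lambda r}.$$
Differentiating the Poisson probabilities shows that $dp_W/d\lambda$ is at most $\bar q$ times the probability of $S$ when one extra draw of $i$ is planted at random.

Fix the planted draw's sample and its one or two times. It lies in at most one early shift. Let $c$ be the owner of that shift, or any member of $W$ if there is none. Modify each recipient so that she imagines reading the planted draw at the appointed time, and delete the draw itself.

The deletion can only help the test to pass, and it removes at most one pair from the input to $M^+$. So the planted probability is at most $e\tilde p_W+\delta$, where $\tilde p$ refers to the modified team. Nobody but $c$ has been modified before time $T$, and the subteam $W\setminus\{c\}$ finishes by time $T$. Hence $\tilde p_{W\setminus\{c\}}=p_{W\setminus\{c\}}$.

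For $|W|\ge2$, Lemma 4.3 thus bounds the planted probability by $e\Lambda\sum_{c\in W}p_{W\setminus\{c\}}+4\Lambda\delta$. For $|W|=1$ we bound it by $1$. Singletons have total probability at most $r\gamma^{r-1}$, and $\omega_W=\omega_{W\setminus\{c\}}/\gamma$. Therefore
$$p'(\lambda)\le\bar q\Big(\frac{e\Lambda r}{\gamma}\,p(\lambda)+4\Lambda\delta+r\gamma^{r-1}\Big)\le\frac\varepsilon4\,p(\lambda)+\frac\delta2 .$$
Integrating gives $p(1)\le e^{\varepsilon/4}p(0)+\delta$.

On $x'$, slice $i$ is never drawn with probability at least $e^{-\bar q}$, whatever $W$ is. So the analogue of $p(1)$ on $x'$ is at least $e^{-\bar q}p(0)$. This proves the privacy inequality for $S\subseteq\mathcal T$. Finally, $\Pr_x[\perp]\le\Pr_{x'}[\perp]+\bar q\le e^\varepsilon\Pr_{x'}[\perp]$, as in Section 3.

**Utility and Sample Complexity.** If everyone follows $\mathcal F$, every subteam passes step (4). The number of distinct slices kept in step (5) is binomial with mean at least $K/2$, so it is below $k$ with probability at most $\beta/2$. Otherwise $M$ receives the answers on $k$ uniformly random distinct slices. Step (1) costs at most another $\beta/2$. The expected number of sessions is at most $rB$. Substituting in (4.2) gives our main result.

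**Theorem 4.4.** *There is an absolute constant $C$ such that the following holds for every $r\ge1$, with $K=4k+16\ln(2/\beta)$. If*
$$n\ge C^r\ln^2(K/\delta)\cdot\frac{Km}{\varepsilon}\cdot\max\Big\{\frac1\beta,\Big(\frac\varepsilon\delta\Big)^{1/r}\Big\},$$
*then every aggregator is $\beta$-simulated by an $(\varepsilon,\delta)$-differentially private protocol with $r$ analysts. The expected number of sessions is at most $C^rK\ln^2(K/\delta)$.*

## 5. Frugal Fienberg?

Could a cleverer protocol manage with much less data? In general it cannot. We choose a task that needs many answers, and analysts who lose interest unless they meet an outlier early on.

**Theorem 5.1.** *Suppose $\delta<\varepsilon/60^r$ and $k\ge\max\{2r,\,16+8\ln(1/\delta)\}$. There are a universe and an aggregator such that every $(\varepsilon,\delta)$-differentially private protocol that $\frac14$-simulates it with $r$ analysts has*
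$$n\ge\frac{km}{240\,r\varepsilon}\Big(\frac\varepsilon\delta\Big)^{1/r}.$$
*The protocol may use any number of adaptively chosen, overlapping sessions.*

*Proof.* Let $\mathbb F$ be a finite field whose size exceeds both $\varepsilon/\delta$ and the claimed bound plus $2$. We may assume $n+2\le|\mathbb F|$. Records are nonzero field elements, and an answer is a list of $m$ points of $\mathbb F^2$.

For $y\in\mathcal Z^k$, suppose exactly one polynomial $\phi$ of degree at most $km/2$ passes through at least $7km/8$ distinct listed points. In that case let $f(y)=\phi(0)$, and otherwise let $f(y)$ be a default symbol. The aggregator is Propose-Test-Release [6]. It computes the distance $d$ from $y$ to the nearest list with a different value of $f$. It releases $f(y)$ if $d+\mathrm{Lap}(1)>1+\ln(1/\delta)$, and the default symbol otherwise. This is $(1,\delta)$-differentially private.

Let $x$ consist of distinct records, and let $\phi$ be uniformly random of degree at most $km/2$. Let $\mathcal F$ list $(u,\phi(u))$ for each record $u$ of a slice. After up to $k/8$ answers are changed, $\phi$ still passes through $7km/8$ points, and any other such polynomial through at most $5km/8$. So $d>k/8$, and the aggregator releases $\phi(0)$ with probability at least $3/4$. With analysts who follow $\mathcal F$, the protocol must output $\phi(0)$ with probability at least $1/2$.

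Put $b=\lfloor km/(2r)\rfloor\ge km/(4r)$. For each analyst $a$, draw a list $O_a$ of $\lceil1/\varepsilon\rceil$ independent uniform records of $x$, and let $O$ be the union of these lists. Consider the following team. Each analyst follows $\mathcal F$ while she has seen at most $b$ distinct records, counting the current session. After that, she continues if one of her first $b$ distinct records lies in $O$. Otherwise she gives a fixed answer.

Fix a run with analysts who always follow $\mathcal F$. List each analyst's first $b$ distinct records, padding the list if she sees fewer. Independently for each $a$, the list $O_a$ meets these records with probability at least $\theta/2$, where $\theta=\min\{1,b/(\varepsilon n)\}$. If this happens for every $a$, the new team produces the same run. So with the new team, the output on $x$ is $\phi(0)$ with probability at least $\frac12(\theta/2)^r$.

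Form $x'$ by replacing the records in $O$ with a record outside $x$. On $x'$, the protocol learns $\phi$ at no more than $rb\le km/2$ nonzero points. It therefore outputs $\phi(0)$ with probability at most $1/|\mathbb F|\le\delta/\varepsilon$. Apply Theorem 2.2 for each $\phi$ and $O$, and average. Since $r\lceil1/\varepsilon\rceil\varepsilon\le2r$,
$$\tfrac12(\theta/2)^r\le2e^{2r}\delta/\varepsilon .$$
Thus $\theta\le60(\delta/\varepsilon)^{1/r}<1$. So $\theta=b/(\varepsilon n)$, and the theorem follows. ∎

For $r=1$ the theorem says $\delta\ge km/(240n)$. A lone analyst cannot reach $\delta=o(1/n)$ on this task, while Theorem 3.1 shows that two can.

## 6. Tenured Fienberg

Dwork and Ullman wanted to control the cumulative risk of many studies. Theorem 4.4 cannot simply be composed when the same team is reused, because its members would begin the second study already knowing some of the data. We now allow a larger team, and obtain both composition and tolerance for mistakes.

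There are $k$ fixed slices and $J$ studies. Study $j$ poses a question $\mathcal F_j$ and has an $(\varepsilon_j,\delta_j)$-differentially private aggregator $M_j$ of $k$ answers, with $\varepsilon_j\le1$. The privacy parameters are fixed in advance. The questions and aggregators may depend on earlier publications, which the analysts may also read.

Set
$$t=\big\lceil16\varepsilon^{-1}\ln((J+1)/\delta)\big\rceil,\qquad\sigma=1/(100t),\qquad g=\lceil200t\log_2(2k)\rceil .$$
Give each slice a permanent committee of $g$ analysts, so that any two committees share at most $\sigma g$ members. This is a design in the sense of [15], and $600tg$ analysts suffice. Indeed, form $g$ panels of $600t$ people, and let each committee take a random member of each panel. A given pair overlaps too much with probability at most $(e/6)^{\sigma g}\le(2k)^{-2}$, so a union bound applies.

Draw $\hat\tau=t/2+\mathrm{Lap}(2/\varepsilon)$ once. Study $j$ runs as follows.

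(1) Each committee answers the question on its slice $s$. Let $\alpha_s$ be the fraction giving the most popular answer.

(2) Let $H_j$ be the least integer $h\ge0$ such that at most $h$ slices have $\alpha_s<0.7-h\sigma$. If $H_j+\mathrm{Lap}(4/\varepsilon)\ge\hat\tau$, halt for good.

(3) Independently for each $s$, let $y_s$ be the most popular answer with probability $\min\{1,\max\{0,6\alpha_s-3\}\}$, and a default answer otherwise. Publish $M_j(y)$.

Monitoring consensus by sparse vector was used for *Sample and Aggregate* in [2]. Here it monitors consensus within each slice.

**Privacy.** Let $x,x'$ differ in slice $i$, and fix the earlier publications. Only members of committee $i$ can answer differently. For $s\ne i$, at most a $\sigma$ fraction of the answers on slice $s$ change. Hence $H_j$ changes by at most $1$.

For $s\ne i$, the law of $y_s$ changes by at most $6\sigma$ in total variation. This holds even if one strict majority replaces another, because their excesses over $1/2$ then sum to at most $\sigma$. Suppose $H_j\le t$ on $x$. Then all but $t$ slices have $\alpha_s\ge0.69$. Apart from $i$, these have $\alpha_s>2/3$ on $x'$ as well, so their $y_s$ is unchanged. The total variation changes over $s\ne i$ thus sum to at most $6\sigma t=0.06$.

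For any event, privacy of $M_j$ gives $\max\le e^{\varepsilon_j}\min+\delta_j$ for its conditional probabilities given one coordinate. Moving that coordinate's law by $\tau$ in total variation therefore raises a probability $p$ to at most $(1+\tau(e^{\varepsilon_j}-1))p+\tau\delta_j$. Apply this to each coordinate in turn, with $\tau\le1$ for slice $i$. The two laws of $M_j(y)$ then satisfy the privacy inequality in both directions with parameters $(1.2\varepsilon_j,1.2\delta_j)$.

Let $(\varepsilon^*,\delta^*)$ be any guarantee valid for adaptive composition with these $J$ pairs of parameters. On each dataset, consider an imaginary stream of publications that never halts. It publishes a fixed dummy value whenever $H_j$, computed on $x$ from the current history, exceeds $t$. The two streams satisfy the privacy inequality with $(\varepsilon^*,\delta^*)$.

Given a stream, Theorem 2.3 applies to the halting time of step (2). So the stream and halting time together satisfy the inequality with $(\varepsilon^*+\varepsilon,\delta^*)$.

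Call such a pair *good* if no dummy is substituted before the halting time. On either dataset, the real and imaginary processes can be coupled to agree up to halting whenever the pair is good. Except with probability $(J+1)e^{-\varepsilon t/16}\le\delta$, all Laplace variables have magnitude below $t/4$, and then the pair on $x$ is good. Applying the privacy inequality to good pairs therefore costs one further $\delta$.

**Utility.** Suppose each answer in study $j$ equals $\mathcal F_j(x_s)$ with probability at least $3/4$, conditional on everything before it. By the Azuma–Hoeffding inequality, a committee falls below $70\%$ correct with probability at most $e^{-g/200}\le\delta/(Jk)$. If none does, then every $H_j$ is $0$ and every $y_s$ is correct. If the Laplace variables are also small as above, the protocol never halts.

**Theorem 6.1.** *With $O(\varepsilon^{-2}\log^2(2J/\delta)\log(2k))$ analysts who do not confer, all $J$ studies together are $(\varepsilon^*+\varepsilon,\delta^*+\delta)$-differentially private. If each answer is correct with conditional probability at least $3/4$, the publications are within total variation distance $2\delta$ of those made by forgetful, error-free analysts on the same $k$ slices.*

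## 7. Conclusions

Privacy in the Fienberg Problem requires neither forgetting nor one person for each slice. A fixed team can serve any aggregator, at a cost in data of about $(\varepsilon/\delta)^{1/r}$ times $km/\varepsilon$. In the range of Theorem 5.1, that exponent cannot be improved.

Our protocols still ask something of the analysts. They must not confer, and the results are useful only if they agree when shown the same slice: exactly in Theorems 3.1 and 4.4, and most of the time in Theorem 6.1. For numerical answers it would be natural to ask only for approximate agreement. The constants in Sections 4 and 6 are also far too large for practice, unlike those in Section 3.

Two technical questions remain. Can the factor $C^r$ in Theorem 4.4 be made polynomial in $r$? And how few people suffice for many adaptive studies?
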